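# Data-Driven Estimation of High-Dimensional Vector Autoregressions under Arbitrary Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for sparse vector autoregressions (VARs), including those for data-driven Lasso penalties, restrict volatility through moment, stationarity or mixing conditions. We show that none of these is needed when the innovations have conditional median zero. Each series may have its own unknown volatility process, which may react to the past in any way. If the volatilities and data have polynomial range and the conditional correlations are non-degenerate, a data-driven estimator attains the rate $\sqrt{s\ln(pn)/n}$ of the homoskedastic Gaussian model. Each series is here measured in units of the geometric mean of its volatility. No other power mean has this property, and a zero conditional mean does not even identify the coefficients. The estimator requires a search, and we show that a polynomial-time substitute would solve ill-conditioned sparse regression. For an arbitrary common volatility factor combined with square-integrable idiosyncratic volatility, a linear program attains the rate up to logarithmic factors.

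## 1 Introduction

Large VARs are a standard tool in macroeconomics and finance, and they are commonly estimated by the Lasso. With $p$ series, $n$ observations and $s$ non-zero coefficients per equation, the benchmark estimation error is $\sqrt{s\ln(pn)/n}$. Bounds of this type were obtained for Gaussian innovations by Basu and Michailidis (2015) and Kock and Callot (2015), and for sub-Weibull mixing processes by Wong et al. (2020). Their penalty levels depend on unknown features of the process. Kock, Pedersen and Sørensen (2024), henceforth KPS, attain the benchmark with a data-driven, heteroskedasticity-robust penalty. They assume stationary, finitely dependent, sub-Weibull innovations with conditional variances bounded away from zero.

Such assumptions exclude GARCH effects, volatility breaks and episodes such as March 2020 [Lenza and Primiceri (2022)]. They also exclude the heavy-tailed and the heteroskedastic simulation designs of KPS themselves. The restriction matters: one date of high volatility can make their estimator equal zero (Remark 1). Robust methods go part of the way. Wang and Tsay (2023) allow stationary mixing processes with $2+2\epsilon$ moments, but for $\epsilon<1$ the optimal rate over their class slows to about $n^{-\epsilon/(1+\epsilon)}$. Halder and Michailidis (2022) and Wang et al. (2024) study robust losses for mixing processes. In fixed dimension, root-$n$ estimators exist under deterministic variance paths [Xu and Phillips (2008)] and stationary heavy-tailed heteroskedasticity [Zhu and Ling (2015)]. Sign tests have exact level under heteroskedasticity of unknown form [Coudin and Dufour (2009)], but this says nothing about their precision. We know of no comparable error bound for a VAR whose volatility process is left unspecified.

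In this paper we show that unknown volatility does not change the rate. The reason is that a VAR generates its own regressors. Let $\sigma_{t,j}$ be the volatility of series $j$ and $g_j$ its geometric mean over the sample. The information about the coefficient of series $j$ in equation $i$ is, roughly, at least
$$\sum_{t=1}^n\frac{\sigma_{t-1,j}^2}{\sigma_{t,i}^2}\ \ge\ n\prod_{t=1}^n\Big(\frac{\sigma_{t-1,j}}{\sigma_{t,i}}\Big)^{2/n}\ \approx\ n\,\frac{g_j^2}{g_i^2}.$$
The right-hand side is the information under constant volatilities $g_j$ and $g_i$. Theorem 1 turns this heuristic into a finite-sample bound for an estimator that knows neither the volatilities nor the sparsity.

There are two obstacles. First, the volatilities cannot be estimated, so generalized least squares is unavailable. Second, the information may sit on too few dates to move a median. We therefore combine sign comparisons with the geometric mean of the absolute residuals. This resembles the hybrids of median and modal estimators that Pensia et al. (2022) and Devroye et al. (2023) use for independent heteroskedastic samples; see Compton and Schramm (2026) for regression with independent observations. Estimation by pairwise tests follows Birgé (2006) and Baraud (2021), and our complexity measure follows Barron and Cover (1991). Replacing mixing by anti-concentration of the innovations is an idea of Simchowitz et al. (2018), who treat homoskedastic systems. What is new is a factorization of the geometric mean of the fitting errors. It makes the dependence between the volatilities and the regressors irrelevant.

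Our general estimator is not computationally efficient. We therefore also study a weighted least absolute deviation (LAD) Lasso, which is a linear program. It combines self-weighting [Ling (2005)] with a pivotal penalty [Belloni and Chernozhukov (2011)]. It handles a common volatility factor, as in Carriero et al. (2016), with no model for that factor.

### Outline

Section 2 presents the model and the estimator, and Section 3 its guarantees. Section 4 treats the LAD-Lasso. Section 5 gives lower bounds. Proofs are in the appendices.

### Notation

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_\Sigma^2=z^\top\Sigma z$. For a real sequence, $\mathrm{GM}(x_t):=\prod_{t=1}^n|x_t|^{1/n}$. We write $V_n\lesssim_{\mathrm P}b_n$ if $V_n/b_n$ is bounded in probability. Throughout, $n\ge3$, $p\ge2$ and the lag order $q$ is constant. The letters $c,C$ denote positive constants that may change between occurrences.

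## 2 Model and Estimation Algorithm

We observe $Y_{1-q},\dots,Y_n\in\mathbb R^p$, adapted to a filtration $(\mathcal F_t)$, from
$$Y_t=\sum_{j=1}^q\Theta_{0j}Y_{t-j}+\varepsilon_t,\qquad t=1-q,\dots,n.$$
The earlier values are $\mathcal F_{-q}$-measurable and otherwise arbitrary. With $Z_{t-1}:=(Y_{t-1}^\top,\dots,Y_{t-q}^\top)^\top$, equation $i$ reads
$$Y_{t,i}=Z_{t-1}^\top\beta_{0i}+\varepsilon_{t,i}.$$
Let $S_i$ be the support of $\beta_{0i}$, $s_i:=\max\{1,|S_i|\}$ and $s:=\max_is_i$.

Volatility is described by unknown positive definite matrices $\Sigma_t$, each $\mathcal F_{t-1}$-measurable. We put
$$\sigma_{t,i}^2:=(\Sigma_t)_{ii},\qquad g_i:=\mathrm{GM}(\sigma_{t,i}).$$

The estimator is chosen from a grid. For $k,m\ge1$, let $\mathcal B_{k,m}$ consist of the vectors in $\mathbb R^{pq}$ with at most $k$ non-zero entries, all in $2^{-m}\mathbb Z\cap[-2^m,2^m]$. The complexity $\delta(b)>0$ of a grid vector is defined by
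$$n\,\delta(b)^2:=\ln(pn)+\min\{k(\ln(pq)+5m):\ b\in\mathcal B_{k,m}\}.$$
Since $|\mathcal B_{k,m}|\le(3pq\,4^m)^k$, summing over $k$ and $m$ gives
$$\sum_b e^{-n\delta(b)^2}\le\frac1{pn}.\tag{2.1}$$
Let $\mathcal B:=\{b:\delta(b)\le\bar\delta\}$, a finite set. The cap $\bar\delta$ does not enter the error bounds, and its default value is $1/\ln n$. With residuals $e_{t,i}(b):=Y_{t,i}-Z_{t-1}^\top b$, define
$$T_i(b,b'):=\frac1n\sum_{t=1}^n\operatorname{sign}\big(|e_{t,i}(b)|-|e_{t,i}(b')|\big),\qquad \hat g_i(b):=\mathrm{GM}\big(e_{t,i}(b)\big).$$

> **Algorithm 1 (Selection by Signs and Geometric Means).** For each $i\in[p]$:
>
> **Compare:** Let $\mathcal C_i$ consist of the $b\in\mathcal B$ with $T_i(b,b')\le2\delta(b)+2\delta(b')$ for all $b'\in\mathcal B$.
>
> **Screen:** Let $\mathcal A_i$ consist of the $b\in\mathcal C_i$ with $\hat g_i(b)\le2\min_{b'\in\mathcal C_i}\hat g_i(b')$.
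>
> **Select:** Let $\hat\beta_i$ minimize $\delta(b)$ over $\mathcal A_i$. If $\mathcal C_i$ is empty, set $\hat\beta_i=0$.

Collect the $\hat\beta_i$ in matrices $\hat\Theta_1,\dots,\hat\Theta_q$. Under the conditions of Section 3,
$$\max_{i\in[p]}\Bigg(\sum_{h=1}^q\sum_{j=1}^p\frac{g_j^2}{g_i^2}\,(\hat\Theta_h-\Theta_{0h})_{ij}^2\Bigg)^{1/2}\lesssim_{\mathrm P}\sqrt{\frac{s\ln(pn)}n}.\tag{2.2}$$
The left-hand side is the usual maximal row-wise $\ell_2$ error after each series has been divided by its $g_j$.

## 3 Assumptions and Performance Guarantees for Algorithm 1

**Assumption 1 (Standardized Innovations).** *There is a constant $\Lambda\ge1$ such that, for each $t$ and conditionally on $\mathcal F_{t-1}$:*

1. *For every $z\ne0$, the variable $z^\top\varepsilon_t/\|z\|_{\Sigma_t}$ has a density bounded by $x\mapsto\Lambda/(1+x^2)$.*
2. *Each $\varepsilon_{t,i}/\sigma_{t,i}$ has median zero and density at least $1/\Lambda$ on $[-1/\Lambda,1/\Lambda]$.*

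Assumption 1 places no restriction on the process $\Sigma_t$. It holds with $\Lambda=3$ whenever $\varepsilon_t$ is conditionally $N(0,\Sigma_t)$. As $\mathcal F_{t-1}$ may contain latent variables, this case already includes GARCH, stochastic volatility, regime switching, and Student or Cauchy innovations. The standardized innovations may also be skewed and change shape over time. KPS assume a zero conditional mean and no density, so the two sets of assumptions are not nested.

We measure forecast errors in units of current volatility:
$$D_i(b):=\frac1n\sum_{t=1}^n\min\Big\{1,\frac{|Z_{t-1}^\top(b-\beta_{0i})|}{\sigma_{t,i}}\Big\}.$$
The logarithmic range of equation $i$ and the associated rate are
$$L_i:=\ln\Big(e+\|\beta_{0i}\|_\infty+\max_{t\in[n],\,j\in S_i}\frac{|Z_{t-1,j}|}{|\varepsilon_{t,i}|}\Big),\qquad r_i:=\sqrt{\frac{s_i(\ln(pqn)+L_i)}n},$$
where an empty maximum is zero. Let $\Psi_0=I,\Psi_1,\dots$ be the coefficients of the formal power series $(I-\sum_j\Theta_{0j}x^j)^{-1}$. For $v=(v_1^\top,\dots,v_q^\top)^\top$ put
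$$\psi_h(v):=\sum_{l=1}^h\Psi_{h-l}^\top v_l,\qquad\text{so that}\qquad v_h=\psi_h(v)-\sum_{j<h}\Theta_{0j}^\top\psi_{h-j}(v).\tag{3.1}$$
For $q=1$ this is simply $\psi_1(v)=v$.

**Theorem 1 (Error Bounds under Arbitrary Volatility).** *Let Assumption 1 hold. There are constants $c_0\in(0,1)$ and $C$, depending only on $\Lambda$ and $q$, such that the following holds if $\bar\delta\le c_0$. With probability at least $1-(q+5)/n$, every $i\in[p]$ with $5r_i\le\bar\delta$ satisfies*
$$D_i(\hat\beta_i)\le Cr_i\tag{3.2}$$
*and*
$$\max_{h\in[q]}\mathrm{GM}\Big(\|\psi_h(\hat\beta_i-\beta_{0i})\|_{\Sigma_{t-h}}\Big)\le C\,g_i\,r_i.\tag{3.3}$$

Theorem 1 has no moment, stationarity, mixing, stability or eigenvalue condition. To convert (3.3) into (2.2), let $G:=\operatorname{diag}(g_1,\dots,g_p)$.

**Assumption 2 (Range and Correlation).** *There are constants $A,\kappa>0$ such that, with probability approaching one:*

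1. *All $\sigma_{t,j}$, $1/\sigma_{t,j}$, $|Y_{t,j}|$ and $\|\beta_{0j}\|_\infty$ are at most $(pn)^A$.*
2. *$\Sigma_t\succeq\kappa\operatorname{diag}(\sigma_{t,1}^2,\dots,\sigma_{t,p}^2)$ for all $t$.*
3. *$\|G^{-1}\Theta_{0j}G\|\le A$ for $1\le j<q$.*

Part 1 allows any volatility to move by a factor $(pn)^{2A}$ between consecutive dates. It also allows unit roots and cointegration. Part 2 bounds the conditional correlation matrices from below only, so strong common factors are permitted. Part 3 is void for $q=1$. Designs E, F and G of KPS, which violate their assumptions, satisfy Assumptions 1 and 2.

**Corollary 1 (The Homoskedastic Gaussian Rate).** *Let Assumptions 1 and 2 hold, let $\bar\delta\le c_0$ for large $n$, and let $s\ln(pn)=o(\bar\delta^2n)$. Then (2.2) holds, and $\max_iD_i(\hat\beta_i)\lesssim_{\mathrm P}\sqrt{s\ln(pn)/n}$.*

The default cap requires no knowledge of the process and gives the condition $s\ln(pn)(\ln n)^2=o(n)$. A small constant cap gives $s\ln(pn)=o(n)$. For comparison, KPS need $s^2\ln^3(pn)=o(n)$ with sub-Gaussian innovations. If $\sigma_{t,j}=f_t\bar\sigma_j$, then $g_j/g_i=\bar\sigma_j/\bar\sigma_i$, so a common volatility factor disappears from (2.2) altogether.

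*Remark 1 (Failure of the Data-Driven Lasso).* Let $Y_t=\frac12Y_{t-1}+f_t\eta_t$ with $Y_{-1}=0$ and i.i.d. $N(0,I)$ vectors $\eta_t$. Take $f_1=(pn)^3$ and $f_t=1$ otherwise. With probability approaching one, $\min_j|\eta_{1,j}|\ge1/(pn)$ and, uniformly in $i,j,t$,
$$\frac{Y_{t,i}Y_{t-1,j}}{f_1^2\eta_{1,i}\eta_{1,j}}=2^{3-2t}\mathbf 1(t\ge2)+o(1/n).$$
Hence $|\sum_tY_{t,i}Y_{t-1,j}|/(\sum_tY_{t,i}^2Y_{t-1,j}^2)^{1/2}\to\sqrt{5/3}$ uniformly. The initial Lasso of KPS is zero if all these ratios lie below their threshold, which exceeds 2. The residuals then equal the data, so their loadings never change. Their Lasso and post-Lasso are therefore zero after any number of updates, while Corollary 1 applies. ◇

## 4 Performance Guarantees for a Weighted LAD-Lasso

Algorithm 1 enumerates a grid. We now give a polynomial-time estimator for a narrower class of volatility processes.

> **Algorithm 2 (Weighted LAD-Lasso).** Set $\lambda:=1.1\sqrt{2\ln(p^2qn^2)/n}$ and
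> $$\frac1{w_t}:=\max_{1-q\le u<t}e^{-\sqrt{t-1-u}}\prod_{j=1}^p|Y_{u,j}|^{1/p},\qquad\hat\upsilon_j^2:=\frac1n\sum_{t=1}^nw_t^2Z_{t-1,j}^2.$$
> For each $i$, let $\tilde\beta_i$ be any minimizer of $\frac1n\sum_{t=1}^nw_t|e_{t,i}(b)|+\lambda\sum_{j=1}^{pq}\hat\upsilon_j|b_j|$.

The next theorem also holds for any other positive $\mathcal F_{t-1}$-measurable weights $w_t$. Put $\mu:=\sqrt q\,(1+\sum_{j<q}\|\Theta_{0j}\|)$.

**Theorem 2 (Error Bound for the Weighted LAD-Lasso).** *Let Assumption 1 hold. Fix $i$ and numbers $K\ge a_1>0$, $a_2>0$ and $\varrho\in(0,1]$. Let $\mathcal E$ be the event that:*

1. *$\sum_{j\in S_i}\hat\upsilon_j^2\le K^2$ and $\max_j\hat\upsilon_j\le e^nK$.*
2. *For each $h\in[q]$ and each unit vector $z$, at least $\varrho n$ dates $t\in[n]$ satisfy both $w_t\|z\|_{\Sigma_{t-h}}\ge a_1$ and $w_t\sigma_{t,i}\le a_2$.*

*There are $c,C$, depending only on $\Lambda$ and $q$, such that if $\lambda K\le c\varrho^3a_1/\mu$, then*
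$$\mathrm P\Big(\mathcal E\cap\Big\{\|\tilde\beta_i-\beta_{0i}\|>\frac{C\mu^2a_2}{\varrho^5a_1^2}\,\lambda K\Big\}\Big)\le\frac C{pn}.$$

Thus only the relevant regressors need moderate weighted second moments, and the noise need only be controlled on a fraction of the dates. We verify these conditions in the following setting.

**Assumption 3 (Common and Idiosyncratic Volatility).** *Given $\mathcal F_{t-1}$, $\varepsilon_t\sim N(0,f_t^2H_t)$, where $f_t>0$ and $H_t$ are $\mathcal F_{t-1}$-measurable. Put $F_t:=\max_{1-q\le u\le t}e^{-\sqrt{t-u}}f_u$. There are constants $A,\kappa>0$ such that, for all $t$ and $j$,*
$$H_t\succeq\kappa I,\qquad \mathrm E[(H_t)_{jj}]\le A,\qquad \mathrm E[(Y_{t,j}/F_t)^2]\le A,\qquad\mu\le A.$$
*Moreover, $p\ge\ln n$.*

The condition on $Y_{t,j}/F_t$ is a stability condition. With zero initial values,
$$|Y_{t,j}|/F_t\le\sum_k e^{\sqrt k}\,|(\Psi_k\varepsilon_{t-k})_j|/f_{t-k}.$$
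By Minkowski's inequality the condition then holds for every process $f_t$, provided $\|\mathrm EH_t\|$ is bounded and the row norms of $\Psi_k$ are $O(e^{-ck^\gamma})$ with $\gamma>1/2$. This is the decay assumed by KPS.

Fix a constant $M\ge1$. Call a sample date $t$ *calm* if $f_u\le Mf_te^{\sqrt{|t-u|}/2}$ for all sample dates $u$.

**Corollary 2 (Convergence Rate in Polynomial Time).** *Let Assumption 3 hold. Suppose that at least $3\varrho_nn$ dates are calm with probability approaching one, and that $s\ln(pn)=o(\varrho_n^7n)$. Then, for any sequence $i=i_n$,*
$$\|\tilde\beta_i-\beta_{0i}\|\lesssim_{\mathrm P}\varrho_n^{-13/2}\sqrt{s\ln(pn)/n}.$$

*Remark 2 (Calm Dates).* Suppose $\max_tf_t/\min_tf_t\le e^L$.

For any $t_0$, a maximizer of $\ln f_t-\frac12\sqrt{|t-t_0|}$ lies within $4L^2$ of $t_0$. It is calm, by subadditivity of the square root. So *every* path has at least $n/(8L^2+1)$ calm dates, and a common factor of polynomial range costs at most a power of $\ln(pn)$.

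In two leading cases $\varrho_n$ can be taken constant, and nothing is lost. The first is a path that is constant apart from $o(n/L^2)$ breaks or spikes, since dates farther than $4L^2$ from all of these are calm. The second is a fixed stationary ergodic process with $\mathrm E(\ln f_0)^2<\infty$. There $\sup_uf_ue^{-\sqrt{|u|}/2}/f_0<\infty$ by the Borel–Cantelli lemma, and the ergodic theorem applies for large $M$. In particular, $f_t\equiv1$ covers GARCH-type innovations with only two moments. ◇

## 5 Lower Bounds

With constant volatility the model contains sparse regression with standard Gaussian design and noise. The minimax $\ell_2$ error of that problem is at least of order $\sqrt{s\ln(p/s)/n}$ [Raskutti et al. (2011)]. Hence (2.2) is optimal when $p\ge n^c$ and $s\le p^{1-c}$. The next result concerns the other features of Theorem 1.

**Theorem 3 (Sharpness).**

1. ***The range term is needed in (3.2).*** *Let $4\le s<p$ and $\ln(pn)\le L\le n/s$, with $n$ large. For every estimator there is a conditionally Gaussian VAR(1) with $s$-sparse rows under which, with probability at least $1/4$, both $L_1\le CL$ and $D_1(\hat\beta_1)\ge c\sqrt{sL/n}$. Here $c,C$ are absolute constants.*
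2. ***The geometric mean is needed.*** *Fix $a\neq0$ and replace each $g_j$ in (2.2) by $(n^{-1}\sum_{t=1}^n\sigma_{t,j}^a)^{1/a}$. Under Assumptions 1 and 2, no estimator makes the resulting error tend to zero in probability for all models.*
3. ***A zero conditional mean is not enough.*** *Replace "median zero" by "mean zero" in Assumption 1. Then two stationary bivariate VAR(1) models with different coefficients satisfy Assumptions 1 and 2 and generate the same law for the data.*

We do not know whether the dependence on $L_i$ in (3.3) is optimal when the range is superpolynomial.

Finally, volatility can turn a VAR with uncorrelated innovations into an ill-conditioned regression.

**Proposition 1 (Computational Barrier).** *Suppose a polynomial-time estimator satisfies (2.2) whenever Assumptions 1 and 2 hold and $s\ln(pn)(\ln n)^2=o(n)$. Fix $A>0$. Then a randomized polynomial-time algorithm solves the following problem whenever $s\ln(mn)(\ln n)^2=o(n)$. It receives an $m\times m$ matrix with $I\preceq\Omega\preceq m^AI$ and $n$ independent pairs $(x,x^\top\beta)$, where $x\sim N(0,\Omega)$ and $\beta$ is $s$-sparse with $\|\beta\|\le1$. It estimates $\beta$ with $\ell_2$ error $\lesssim_{\mathrm P}\sqrt{s\ln(mn)/n}$.*

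No such algorithm is known to us, and Kelner et al. (2021) give evidence against one. This is why Section 4 imposes additional structure.

## References

Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields* 180.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39.

Birgé, L. (2006). Model selection via testing. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Carriero, A., Clark, T. and Marcellino, M. (2016). Common drifting volatility in large Bayesian VARs. *J. Bus. Econom. Statist.* 34.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

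Coudin, E. and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *Econom. J.* 12.

Devroye, L., Lattanzi, S., Lugosi, G. and Zhivotovskiy, N. (2023). On mean estimation for heteroscedastic random variables. *Ann. Inst. H. Poincaré Probab. Statist.* 59.

Halder, S. and Michailidis, G. (2022). Robust estimation of sparse, high dimensional time series with polynomial tails. arXiv:2211.07558.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. *J. Econometrics* 186.

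Kock, A. B., Pedersen, R. S. and Sørensen, J. R.-V. (2024). Data-driven tuning parameter selection for high-dimensional vector autoregressions. arXiv:2403.06657.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lenza, M. and Primiceri, G. (2022). How to estimate a vector autoregression after March 2020. *J. Appl. Econometrics* 37.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *J. R. Stat. Soc. B* 67.

Pensia, A., Jog, V. and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. *Inf. Inference* 11.

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. and Recht, B. (2018). Learning without mixing. *COLT*.

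Wang, D. and Tsay, R. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Ann. Statist.* 51.

Wang, Y., Li, G., Xiao, Z., Xu, L. and Zhang, W. (2024). Robust estimation for high-dimensional time series with heavy tails. arXiv:2411.05217.

Wong, K. C., Li, Z. and Tewari, A. (2020). Lasso guarantees for $\beta$-mixing heavy-tailed time series. *Ann. Statist.* 48.

Xu, K.-L. and Phillips, P. C. B. (2008). Adaptive estimation of autoregressive models with time-varying variances. *J. Econometrics* 142.

Zhu, K. and Ling, S. (2015). LADE-based inference for ARMA models with unspecified and heavy-tailed heteroscedastic noises. *J. Amer. Statist. Assoc.* 110.

# Supplementary Appendices

## A Auxiliary Results

Throughout, $A_0:=13\Lambda$.

**Lemma A.1.** *If $\eta$ has a density bounded by $\Lambda/(1+x^2)$, then $\mathrm E|\eta|^{1/2}\le A_0$ and*
$$\mathrm E|a+\eta|^{-1/2}\le A_0\max\{1,|a|\}^{-1/2}\qquad\text{for all }a\in\mathbb R.$$

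*Proof.* The first expectation is at most $\sqrt2\pi\Lambda$. Splitting at $|a+\eta|=1$ bounds the second by $1+4\Lambda$. If $|a|\ge1$, split at $|a+\eta|=|a|/2$ instead. On the inner region the density is at most $4\Lambda/|a|$, so the expectation is at most $(8\sqrt2\Lambda+\sqrt2)|a|^{-1/2}$. ∎

**Lemma A.2.** *Let $W_t\ge0$ be adapted to a filtration $(\mathcal G_t)$, with $\mathrm E[W_t\mid\mathcal G_{t-k}]\le1$ for some $k\ge1$. Then*
$$\mathrm P\Big(\prod_{t=1}^nW_t\ge e^{kx}\Big)\le e^{-x}.$$
*In particular, adapted indicators $I_t$ with $\pi_t:=\mathrm E[I_t\mid\mathcal G_{t-1}]$ satisfy*
$$\mathrm P\Big(\sum_tI_t\le\tfrac12\sum_t\pi_t-x\Big)\le e^{-x}.\tag{A.1}$$

*Proof.* The product over any one residue class modulo $k$ has mean at most one. Hölder's inequality gives $\mathrm E\prod_tW_t^{1/k}\le1$, and Markov's inequality gives the claim. For (A.1), take $k=1$ and $W_t=e^{\pi_t/2-I_t}$. ∎

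**Lemma A.3.** *Under Assumption 1, for fixed $v\in\mathbb R^{pq}$, $h\in[q]$ and $t\in[n]$,*
$$\mathrm E\Bigg[\bigg(\frac{\|\psi_h(v)\|_{\Sigma_{t-h}}}{|Z_{t-1}^\top v|}\bigg)^{1/2}\,\Bigg|\,\mathcal F_{t-q-1}\Bigg]\le A_0^q,$$
*where the ratio is read as zero if $\psi_h(v)=0$.*

*Proof.* Iterating the model shows that $Z_{t-1}^\top v-\sum_{l=1}^q\psi_l(v)^\top\varepsilon_{t-l}$ is $\mathcal F_{t-q-1}$-measurable. By Lemma A.1, for any fixed $z$ and $\mathcal F_{u-1}$-measurable $a$,
$$\mathrm E\big[|a+z^\top\varepsilon_u|^{-1/2}\mid\mathcal F_{u-1}\big]\le A_0\max\{|a|,\|z\|_{\Sigma_u}\}^{-1/2}.\tag{A.2}$$
Integrate out $\varepsilon_{t-1},\dots,\varepsilon_{t-h+1}$ in turn, keeping the term $|a|$ in the maximum. Then integrate out $\varepsilon_{t-h}$, keeping the other term. This gives the bound $A_0^h$ conditionally on $\mathcal F_{t-h-1}$. ∎

We also record two consequences of Assumption 1.2. The sign $\xi_t:=\operatorname{sign}(\varepsilon_{t,i})$ is conditionally uniform on $\{-1,1\}$. Moreover, for either sign and any $\mathcal F_{t-1}$-measurable $x\ge0$,
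$$\mathrm P(0<\pm\varepsilon_{t,i}<x\mid\mathcal F_{t-1})\ge\Lambda^{-2}\min\{1,x/\sigma_{t,i}\}.\tag{A.3}$$

## B Proofs of Theorem 1 and Corollary 1

Fix $i$ and drop it from the notation. Define
$$u_t(b):=Z_{t-1}^\top(b-\beta_0),\qquad\rho_t(b):=\min\{1,|u_t(b)|/\sigma_t\},\qquad I_t(b):=\mathbf 1\{\xi_tu_t(b)>4|\varepsilon_t|\}.$$
Then $e_t(b)=\varepsilon_t-u_t(b)$, and $D(b)$ is the average of the $\rho_t(b)$. Let $N(b)$ be the average of the $I_t(b)$.

The proof consists of a deterministic master lemma and a verification of its hypotheses. These are the following inequalities, for all $b,b'\in\mathcal B$ and $h\in[q]$:
$$\frac1n\sum_t\xi_t\operatorname{sign}\big(Z_{t-1}^\top(b-b')\big)\le2\delta(b)+2\delta(b'),\tag{B.1}$$
$$D(b)\le8\Lambda^2\big(N(b)+\delta(b)^2\big),\tag{B.2}$$
$$\mathrm{GM}(\varepsilon_t)\le\hat g(b)\exp\big(2A_0\sqrt{D(b)}+2\delta(b)^2\big),\tag{B.3}$$
$$\mathrm{GM}\big(\max\{\sigma_t,|u_t(b)|\}\big)\le(eA_0)^2\hat g(b),\tag{B.4}$$
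$$\mathrm{GM}\big(\|\psi_h(b-\beta_0)\|_{\Sigma_{t-h}}\big)\le(eA_0)^{2q}\,\mathrm{GM}\big(u_t(b)\big),\tag{B.5}$$
$$\mathrm{GM}(\varepsilon_t)\le(eA_0)^2g.\tag{B.6}$$
Choose $c_0\in(0,1)$ so that $2A_0\sqrt{40\Lambda^2c_0}+2c_0^2\le\ln(4/3)$.

**Lemma B.1 (Master Lemma).** *If (B.1)–(B.6) hold and $5r\le\bar\delta\le c_0$, then (3.2) and (3.3) hold.*

*Proof.* **Step 1: A good candidate.** Let $m:=\lceil\log_2(2s_ie^{L})\rceil$. Round each entry of $\beta_0$ towards zero to a multiple of $2^{-m}$, and call the result $b^\circ$. Then $b^\circ\in\mathcal B_{s_i,m}$, and the definition of $L$ gives
$$|u_t(b^\circ)|\le|\varepsilon_t|/2\qquad\text{for all }t.\tag{B.7}$$
Since $s_i\le pq$ and $L\ge1$, we have $5m\le8\ln(pq)+18L$. Hence $\delta^\circ:=\delta(b^\circ)\le5r$, and $b^\circ\in\mathcal B$.

**Step 2: The comparison step.** For $b\in\mathcal B$ put $d_t:=Z_{t-1}^\top(b-b^\circ)$. We claim that
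$$\operatorname{sign}\big(|e_t(b)|-|e_t(b^\circ)|\big)\ge-\xi_t\operatorname{sign}(d_t)+2I_t(b).$$
By symmetry take $\varepsilon_t>0$. Then $e_t(b^\circ)\in[\varepsilon_t/2,3\varepsilon_t/2]$ and $e_t(b)=e_t(b^\circ)-d_t$. If $d_t\le0$, then $I_t(b)=0$ and the two sides agree. If $d_t>0$ and $I_t(b)=0$, the right side is $-1$. If $I_t(b)=1$, then $|e_t(b)|>3\varepsilon_t$ and both sides equal 1. This proves the claim.

Averaging and using (B.1),
$$T(b,b^\circ)\ge2N(b)-2\delta(b)-2\delta^\circ.$$
As $T$ is antisymmetric, it follows that $b^\circ\in\mathcal C$. It also follows that every $b\in\mathcal C$ has $N(b)\le2\delta(b)+2\delta^\circ$. By (B.2),
$$D(b)\le40\Lambda^2\max\{\delta(b),\delta^\circ\}\qquad\text{for all }b\in\mathcal C.\tag{B.8}$$

**Step 3: The screening step.** By (B.7), (B.3), (B.8) and the choice of $c_0$, every $b\in\mathcal C$ satisfies
$$\hat g(b^\circ)\le\tfrac32\mathrm{GM}(\varepsilon_t)\le2\hat g(b).$$
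Thus $b^\circ\in\mathcal A$, and so $\delta(\hat\beta)\le\delta^\circ$. Now (B.8) gives $D(\hat\beta)\le200\Lambda^2r$, which is (3.2). Since $\hat\beta\in\mathcal A$, (B.6) also gives
$$\hat g(\hat\beta)\le2\hat g(b^\circ)\le3(eA_0)^2g.$$

**Step 4: Factorization.** For every $t$,
$$|u_t(\hat\beta)|=\rho_t(\hat\beta)\cdot\max\{\sigma_t,|u_t(\hat\beta)|\}.$$
Take geometric means. Bound the first factor by its arithmetic mean and the second by (B.4):
$$\mathrm{GM}\big(u_t(\hat\beta)\big)\le D(\hat\beta)\,(eA_0)^2\,\hat g(\hat\beta)\le600\Lambda^2(eA_0)^4\,g\,r.$$
Together with (B.5), this is (3.3). ∎

**Lemma B.2 (Deviation Bounds).** *If Assumption 1 holds, $\bar\delta\le1$ and $\mathcal B\ne\emptyset$, then (B.1)–(B.6) hold with probability at least $1-(q+5)/(pn)$.*

*Proof.* Fix $b,b'$ and $h$. By the Azuma–Hoeffding inequality, (B.1) fails with probability at most $e^{-n\delta(b)^2}e^{-n\delta(b')^2}$. Each of (B.2)–(B.5) fails with probability at most $e^{-x}$, where $x:=n\delta(b)^2\le n$, for the following reasons.

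For (B.2), inequality (A.3) gives $\mathrm E[I_t\mid\mathcal F_{t-1}]\ge\rho_t/(4\Lambda^2)$. Apply (A.1).

For (B.3), subadditivity of the square root and (A.2) give
$$\mathrm E\Big[\Big|\frac{\varepsilon_t}{\varepsilon_t-u_t}\Big|^{1/2}\,\Big|\,\mathcal F_{t-1}\Big]\le1+\mathrm E\Big[\Big|\frac{u_t}{\varepsilon_t-u_t}\Big|^{1/2}\,\Big|\,\mathcal F_{t-1}\Big]\le1+A_0\sqrt{\rho_t}.$$
Apply Lemma A.2 to $W_t=|\varepsilon_t/e_t(b)|^{1/2}e^{-A_0\sqrt{\rho_t}}$, and use $n^{-1}\sum_t\sqrt{\rho_t}\le\sqrt{D(b)}$.

For (B.4), apply Lemma A.2 to $W_t=A_0^{-1}(\max\{\sigma_t,|u_t|\}/|e_t(b)|)^{1/2}$, again using (A.2).

For (B.5), combine Lemma A.3 with Lemma A.2, taking $k=q$ and $\mathcal G_t=\mathcal F_{t-1}$.

Finally, Lemma A.2 with $W_t=A_0^{-1}|\varepsilon_t/\sigma_t|^{1/2}$ shows that (B.6) fails with probability at most $e^{-n}$. This is at most $1/(pn)$, because $\mathcal B\neq\emptyset$ forces $\ln(pn)\le n$. Sum these bounds using (2.1). ∎

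*Proof of Theorem 1.* If $\mathcal B$ is empty, Step 1 shows that no $i$ has $5r_i\le\bar\delta$. Otherwise combine Lemmas B.1 and B.2 with a union bound over $i$. The inequalities hold simultaneously over $\mathcal B$, so it does not matter that $b^\circ$ is random. ∎

*Proof of Corollary 1.* With probability at least $1-2\Lambda/n$, all $|\varepsilon_{t,i}|$ with $t\in[n]$ exceed $\sigma_{t,i}/(pn^2)$. By Assumption 2.1, $\max_iL_i\le C\ln(pn)$ with probability approaching one. Theorem 1 then applies to all $i$, with $r_i\le C\sqrt{s\ln(pn)/n}$.

The geometric mean is superadditive on non-negative sequences. Therefore Assumptions 2.1 and 2.2 give, for every $z$,
$$\mathrm{GM}\big(\|z\|^2_{\Sigma_{t-h}}\big)\ge\kappa\sum_jz_j^2\,\mathrm{GM}(\sigma^2_{t-h,j})\ge\kappa(pn)^{-4Aq/n}\|Gz\|^2.$$
As $\ln(pn)=o(n)$, (3.3) yields $\max_h\|G\psi_h(\hat\beta_i-\beta_{0i})\|\le Cg_ir_i$. Multiply the second identity in (3.1) by $G$ and use Assumption 2.3 to obtain (2.2). ∎

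## C Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Write $x_t:=w_tZ_{t-1}$, $\tilde\varepsilon_t:=w_t\varepsilon_{t,i}$ and $\|v\|_*:=\sum_j\hat\upsilon_j|v_j|$. With $C_1:=4000$, define the non-random numbers
$$\chi:=\Big(\frac{\varrho}{8A_0^q}\Big)^2,\quad\vartheta:=\frac{\chi a_1}\mu,\quad\nu:=\frac{\lambda K}\vartheta,\quad\tau:=\frac{32C_1\Lambda^2a_2\nu}\varrho,\quad R:=\frac{2\tau}\vartheta.$$
Then $R$ is the claimed error bound. By taking $c$ small, we may assume that $\nu/\varrho$ is below any required constant. Also $\lambda\le\nu\le1$, so $n\nu\ge n\lambda^2\ge\ln(p^2qn^2)$.

**Step 1: One direction.** For fixed $v\ne0$ let
$$\mathcal T(v):=\{t\in[n]:\ |x_t^\top v|\ge\vartheta\|v\|,\ w_t\sigma_{t,i}\le a_2\}.$$
Let $U(v)$ count the $t\in\mathcal T(v)$ with $0<\tilde\varepsilon_t\operatorname{sign}(x_t^\top v)<\tau/4$. We claim that on $\mathcal E$, outside an event of probability $2e^{-C_1n\nu}$,
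$$|\mathcal T(v)|\ge\varrho n/2\qquad\text{and}\qquad U(v)\ge C_1n\nu.\tag{C.1}$$

By (3.1), some $h$ has $\|\psi_h(v)\|\ge\|v\|/\mu$. Let $J_t$ indicate the event $|Z_{t-1}^\top v|<\chi\|\psi_h(v)\|_{\Sigma_{t-h}}$. Lemma A.3 and Markov's inequality give $\mathrm E[J_t\mid\mathcal F_{t-q-1}]\le\varrho/8$. Lemma A.2 with $W_t=e^{J_t-\varrho/4}$ then shows that $\sum_tJ_t<\varrho n/2$, except with probability $e^{-\varrho n/(4q)}\le e^{-C_1n\nu}$. Any date supplied by condition 2 for $z=\psi_h(v)/\|\psi_h(v)\|$ that has $J_t=0$ lies in $\mathcal T(v)$. This proves the first inequality.

The event $\{t\in\mathcal T(v)\}$ is $\mathcal F_{t-1}$-measurable. By (A.3), each such date is counted in $U(v)$ with conditional probability at least $\tau/(4\Lambda^2a_2)=8C_1\nu/\varrho$. These probabilities sum to at least $4C_1n\nu$, and (A.1) proves the second inequality.

**Step 2: A finite set of directions.** Put $\underline\upsilon:=\vartheta\sqrt{\varrho/2}$. An *atom* is a coordinate vector multiplied by $\pm2^{-l}\lambda\tau/\underline\upsilon$, with $l\in\{0,\dots,4n\}$. Let $\mathcal V$ consist of the non-zero sums of at most $416\nu/\lambda^2$ atoms. Then $\ln|\mathcal V|\le416n\nu$. Thus, outside an event of probability $C/(pn)$, (C.1) holds on $\mathcal E$ for all $v\in\mathcal V$ and all coordinate vectors.

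The coordinate vectors give $\hat\upsilon_j\ge\underline\upsilon$. Since $K/\underline\upsilon\le1/\lambda\le\sqrt n$, condition 1 yields
$$\underline\upsilon\le\hat\upsilon_j\le e^{2n}\underline\upsilon\qquad\text{for all }j.\tag{C.2}$$

**Step 3: The score.** For each real $\gamma$, the process $\exp(\gamma\sum_t\xi_tx_{t,j}-\gamma^2\sum_tx_{t,j}^2/2)$ is a supermartingale. Hence, for fixed $y,\upsilon>0$,
$$\mathrm P\Big(\Big|\sum_t\xi_tx_{t,j}\Big|>\sqrt n\,\upsilon y,\ \hat\upsilon_j\le\upsilon\Big)\le2e^{-y^2/2}.$$
Take $y=\sqrt{2\ln(p^2qn^2)}$. Apply a union bound over $j$ and over the $O(n)$ values $\upsilon=1.01^l\underline\upsilon$ needed to cover (C.2). Outside an event of probability $C/(pn)$,
$$\Big|\frac1n\sum_t\xi_tx_{t,j}\Big|\le\frac{12}{13}\lambda\hat\upsilon_j\qquad\text{for all }j.\tag{C.3}$$

**Step 4: The basic inequality.** Suppose that the preceding statements hold and that $\|\tilde\beta_i-\beta_{0i}\|>R$. Let $v$ be the error vector rescaled to length $R$. By convexity, the objective at $\beta_{0i}+v$ is at most its value at $\beta_{0i}$. Now use (C.3) and the identity
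$$|\tilde\varepsilon_t-u|-|\tilde\varepsilon_t|=-\xi_tu+2(\xi_tu-|\tilde\varepsilon_t|)_+$$
to get
$$0\le Q:=\frac2n\sum_t(\xi_tx_t^\top v-|\tilde\varepsilon_t|)_+\le\frac{25}{13}\lambda\|v_{S_i}\|_*-\frac1{13}\lambda\|v_{S_i^c}\|_*.$$
Since $\lambda\|v_{S_i}\|_*\le\lambda KR=2\nu\tau$, it follows that
$$Q\le4\nu\tau\qquad\text{and}\qquad\lambda\|v\|_*\le52\nu\tau.\tag{C.4}$$

**Step 5: Sparsification.** We use a form of Maurey's sampling argument, with the data held fixed. By (C.2), there are integers $l_j\in[0,4n]$ with $\hat\upsilon_j\le2^{l_j}\underline\upsilon<2\hat\upsilon_j$. Put $\Delta_j:=2^{-l_j}\lambda\tau/\underline\upsilon$. Round each $v_j$, independently and without bias, to a neighbouring multiple $v_j'$ of $\Delta_j$. Then $\mathrm E|v'_j|=|v_j|$ and $\operatorname{Var}(v_j')\le\Delta_j|v_j|$. By (C.4),
$$\mathrm E\sum_j\frac{|v_j'|}{\Delta_j}\le\frac{104\nu}{\lambda^2},\qquad\mathrm E\,\frac1n\sum_t\big(x_t^\top(v'-v)\big)^2\le52\nu\tau^2,\qquad\mathrm E\|v'-v\|^2\le\frac{26\nu R^2}\varrho.$$
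By Markov's inequality, some realization has each of the three quantities at most four times the stated bound. For it, $\|v'\|\ge R/2$ and $v'\in\mathcal V$.

By (C.1), at least $4000n\nu$ dates have $\xi_tx_t^\top v'\ge\tau$ and $|\tilde\varepsilon_t|<\tau/4$. At most $16\cdot208\,n\nu=3328n\nu$ dates have $|x_t^\top(v'-v)|>\tau/4$. On the remaining dates, of which there are at least $672n\nu$, we have $\xi_tx_t^\top v-|\tilde\varepsilon_t|\ge\tau/2$. Thus $Q\ge672\nu\tau$, contradicting (C.4). ∎

*Proof of Corollary 2.* Fix $\epsilon\in(0,1)$ and write $\varrho=\varrho_n$. We show that $\mathcal E$ has probability at least $1-2\epsilon-o(1)$.

Let $m_t:=\prod_j|Y_{t,j}|^{1/p}$. Given $\mathcal F_{t-1}$, the vector $Y_t$ is distributed as a $N(0,\kappa f_t^2I)$ vector plus an independent one. Lemma A.1, applied coordinatewise with $\Lambda=1$, gives $\mathrm E(\sqrt\kappa f_t/m_t)^{p/2}\le13^p$. So $\mathrm P(m_t\le cf_t)\le e^{-2p}\le n^{-2}$ for a small $c$. With probability approaching one, therefore,
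$$1/w_t\ge cF_{t-1}\ge ce^{-\sqrt q}F_{t-h}\qquad\text{for all }t\in[n],\ h\in[q].\tag{C.5}$$
On this event each $\hat\upsilon_j^2$ is dominated by a variable with mean at most $C$. By Markov's inequality and $\ln p=o(n)$, condition 1 holds with $K=C\sqrt{s/\epsilon}$, except with probability $\epsilon+o(1)$.

For condition 2, let
$$B_u^2:=\frac1p\sum_j(Y_{u,j}/F_u)^2,\qquad B_t^*:=\max_{u<t}e^{-\sqrt{t-1-u}/2}B_u.$$
Then $m_u\le F_uB_u$ and $\mathrm EB_t^{*2}\le C$. Suppose $t-h$ is calm. Subadditivity of the square root gives $e^{-\sqrt{t-1-u}/2}F_u\le Cf_{t-h}$ for all $u<t$. Hence $1/w_t\le Cf_{t-h}B_t^*$. Calmness also gives $f_t\le Cf_{t-h}$. With (C.5), it follows that for every unit vector $z$,
$$w_t\|z\|_{\Sigma_{t-h}}\ge c/B_t^*\qquad\text{and}\qquad w_t\sigma_{t,i}\le C\sqrt{(H_t)_{ii}}.$$
With probability at least $1-\epsilon$, we have $\sum_t(B_t^{*2}+(H_t)_{ii})\le Cn/\epsilon$. Then at most $\varrho n$ summands exceed $C/(\epsilon\varrho)$. For each $h$ this leaves at least $3\varrho n-q-\varrho n\ge\varrho n$ dates when $n$ is large. So condition 2 holds with $a_1=c\sqrt{\epsilon\varrho}$ and $a_2=C/\sqrt{\epsilon\varrho}$.

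The requirement on $\lambda K$ in Theorem 2 follows from $s\ln(pn)=o(\varrho^7n)$. The resulting bound is $C_\epsilon\varrho^{-13/2}\lambda\sqrt s$. ∎

## D Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.1.* We adapt the use of designs orthogonal to the current estimate from lower bounds for adaptive regression [Lattimore (2023); see also Khamaru et al. (2021)]. Let $k:=\lfloor s/2\rfloor\ge2$ and $\epsilon^2:=kL/n$. Only equation 1 has non-zero coefficients, and they are on $X_t:=(Y_{t,2},\dots,Y_{t,2k+1})^\top$. Any remaining series, and $Y_{0,1}$, are independent standard normal.

Split $X_t$ into $k$ pairs, visited cyclically, one per date. Each pair carries a state $(m,V)$, initially $(0,I_2)$. At date $t$ choose $a_t$, supported on the visited pair, with $a_t^\top m=0$ and $a_t^\top Va_t=\epsilon^2$. Set
$$X_t:=\zeta_ta_t+\omega\zeta_t',$$
where $\zeta_t\in\mathbb R$ and $\zeta_t'\in\mathbb R^{2k}$ are independent standard normal and $\omega>0$ is small. After observing $Y_{t+1,1}$, update the state by the Gaussian Bayes rule for the observation $Y_{t+1,1}\sim N(\zeta_ta_t^\top\beta,1)$. Let $\mathcal F_t$ be generated by the $Y_u,\zeta_u,\zeta_u'$ with $u\le t$. As $k\ge2$, $a_t$ is $\mathcal F_{t-1}$-measurable.

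Consider two kinds of conditionally Gaussian VAR:

- Under $P_\beta$, $Y_{t+1,1}\sim N(X_t^\top\beta,1)$.
- Under $P_*$, the coefficients vanish and $Y_{t+1,1}\sim N(0,1+\epsilon^2\zeta_t^2)$.

Let $\bar P$ be the joint law of $\beta\sim N(0,I)$ and data drawn from $P_\beta$. Let $Q$ be the same law with $X_t^\top\beta$ replaced by $\zeta_ta_t^\top\beta$. Their Kullback–Leibler divergence is $nk\omega^2$, which we make arbitrarily small. Under $Q$ the states are the exact posterior means and covariances, so $a_t^\top\beta\sim N(0,\epsilon^2)$ given $\mathcal F_t$. Consequently the law of $(Y,\zeta,\zeta')$ under $Q$ is exactly $P_*$.

Define the subadditive function
$$d(b):=\frac1n\sum_{t=0}^{n-1}\min\Big\{1,\frac{|X_t^\top b|}{(1+\epsilon^2\zeta_t^2)^{1/2}}\Big\},$$
where $X_t$ is replaced by $Y_t$ if $b$ has further non-zero coordinates. The loss $D_1$ equals $d(\hat\beta_1)$ under $P_*$ and is at least $d(\hat\beta_1-\beta)$ under $P_\beta$.

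Under $Q$, for small $c$ and $\omega$, each summand of $d(\beta)$ exceeds $c\epsilon$ with probability at least $0.95$. By Markov's inequality, $Q(d(\beta)\ge c\epsilon/2)\ge0.9$. Therefore
$$P_*\big(d(\hat\beta_1)\ge c\epsilon/4\big)+\bar P\big(d(\hat\beta_1-\beta)\ge c\epsilon/4\big)\ge0.8.\tag{D.1}$$

It remains to bound $L_1$, which equals one under $P_*$. Each update divides $\det V$ by $1+\epsilon^2\zeta_t^2$. Each pair is updated at most $2n/k$ times. By a Chernoff bound, the corresponding sum of the $\zeta_t^2$ is at most $10n/k$ for every pair, except with probability $ke^{-n/k}\le1/n$. As $V\preceq I$, its smallest eigenvalue is then at least $\det V\ge e^{-10L}$. Thus $\|a_t\|\le e^{5L}$.

Except with probability $O(1/n)$, the entries of $\beta,\zeta_t,\zeta_t'$ are at most $n$ in absolute value, and $|\varepsilon_{t,1}|\ge n^{-2}$ for all $t$. Hence $\bar P(L_1\le CL)\to1$. By (D.1), the claim holds under $P_*$ or under some $P_\beta$. ∎

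*Proof of Theorem 3.2.* Let $Y_{t,2}=\varepsilon_{t,2}$ and $Y_{t,1}=\theta Y_{t-1,2}+\varepsilon_{t,1}$, with independent Gaussian innovations. Take $\sigma_{t,1}=n$ and $\sigma_{t,2}=1$, except that
$$\sigma_{2,1}=\sigma_{1,2}=n^{\operatorname{sign}(a)(1+2/|a|)}.$$
The exceptional values dominate both power means, so their ratio tends to one. The Kullback–Leibler divergence between $\theta=0$ and $\theta=1$ is $\frac12+O(1/n)$. Thus $\theta$ cannot be estimated consistently. ∎

*Proof of Theorem 3.3.* Put $a_k:=2^{k+2}-3$ for $k\ge0$, so that $a_0=1$ and $a_{k+1}=2a_k+3$. Independently at each date, draw a label $(k,\pm)$ with probability $2^{-k-2}$, and then $W_t\sim N(\pm a_k,4^k)$. Let the $Y_{t,2}$ be i.i.d. $N(0,1)$, independent of these, and set $Y_{t,1}:=W_tY_{t-1,2}$.

Partition the labels in one of two ways:

- The cells are $\{(k,-),(k,+)\}$. Given any cell, $W_t$ has mean $0$.
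- The cells are $\{(0,+)\}$ and $\{(k,-),(k+1,+)\}$. Given any cell, $W_t$ has mean $1$, because $a_0=1$ and $(-2a_k+a_{k+1})/3=1$.

Let $\mathcal F_{t-1}$ reveal the past and the cell at date $t$. The same process is then a VAR(1) with martingale difference innovations, whose coefficient on $Y_{t-1,2}$ is $0$ or $1$ according to the partition.

Take $\Sigma_t=\operatorname{diag}(4^kY_{t-1,2}^2,1)$, where $k$ is the smallest index in the cell. Every standardized linear combination of the innovations is a mixture of at most two normal laws, with means in $[-8,8]$ and variances in $[1,4]$. So the density conditions of Assumption 1 hold. Assumption 2 holds because, with probability approaching one, $2^k\le n^2$ and $n^{-2}\le|Y_{t,2}|\le n$ throughout the sample. ∎

*Proof of Proposition 1.* By padding $\Omega$ with an identity block and dropping an observation, assume that $m=2^d$ and $n$ is even. Put $B:=m^{-A/2}(\Omega-I)^{1/2}$. Build a layered VAR(1) with independent Gaussian innovations and $O(m^2)$ series:

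- There are $m$ sources, with no regressors.
- For each $j\in[m]$ there is a binary tree of depth $d$. Its $k$th leaf has coefficient $B_{jk}$ on source $k$. Each inner node has coefficient $1/4$ on both children. All tree nodes have unit volatility.
- There is one response, with coefficients $\beta$ on the $m$ roots.

The variables in layer $l$ at date $t+l$, for $l=0,\dots,d+2$, form slice $t$. Different slices are independent. If the sources of a slice have volatility $V$, its roots have covariance $V^2m^{-4}BB^\top+\varsigma I$, where $\varsigma:=\sum_{l=0}^d8^{-l}$.

In even slices, give the sources volatility $V:=\sqrt\varsigma\,m^{2+A/2}$ and the response volatility $1/n$. The roots then have law $N(0,\varsigma\Omega)$. In odd slices, use the reciprocal volatilities. Every $g_j$ equals one, and Assumptions 1 and 2 hold.

We simulate this VAR without knowing $\beta$. For each even slice whose response falls in the sample, multiply one given pair by $\sqrt\varsigma$. Use it for the roots and the response, add the response noise, and draw the other variables from their Gaussian conditional law. There are at most $n$ such slices. In all remaining slices, simulate everything except the response directly. In odd slices, take the response to be pure noise.

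The omitted signal in an odd slice has variance $O(1)$, against a noise variance of $n^2$. The simulated and true laws therefore have Kullback–Leibler divergence $O(1/n)$. Applying the assumed estimator to the response equation gives the claim. ∎
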